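# ONE-SIDED LIMIT THEOREMS ON V-Č CLASSES: HOW FAR MAJORIZING MEASURES SUFFICE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central limit theorem for Vapnik-Červonenkis (V-Č) classes requires a majorizing measure and a tail condition on the envelope. We show that, for countable classes of nonnegative functions, its lower half needs no envelope condition, and we find exactly how far this extends. If $H$ bounds the uniform $L_1$ entropy of the truncations of the class, the majorizing measure condition always suffices if, and only if, $\int_0^1\varepsilon H(\varepsilon)\,d\varepsilon<\infty$. We also prove a one-sided majorizing measure lower bound for compensated Poisson integrals. For lower deviations on nonnegative V-Č classes of index $v$ containing zero, it is exact up to a factor of order $\sqrt v$, and this order is optimal. As a consequence, we characterize boundedness from below of totally skewed $p$-stable processes, $1<p<2$, on countable nonnegative V-Č classes.

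*Key words and phrases:* one-sided central limit theorem; majorizing measure; Vapnik-Červonenkis classes; skewed stable process.

## 1 Introduction and preliminaries

Alexander (1987) proved that a suitably measurable V-Č class with bounded means is Donsker exactly when it is pregaussian and its envelope $F$ satisfies $t^2P\{F>t\}\to0$. Romo (1993) expressed pregaussianness through a majorizing measure, proved the theorem by chaining over strata of $F$, and noted that the proof carries over to stable limits. Both conditions are necessary, so neither can be weakened while the conclusion is kept. Here we split the conclusion into an upper and a lower half and ask how much the majorizing measure does by itself.

For countable V-Č classes, each half turns out to need only the envelope on its own side (Theorem 3.2). For nonnegative functions the lower half therefore needs none. Theorem 3.1 gives the exact entropy threshold for this phenomenon, with a counterexample for every entropy function beyond it. Theorems 3.3 and 3.4 give lower bounds, with converses on nonnegative V-Č classes, in the Poisson and stable cases.

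It is known that lower deviations of nonnegative functions require few moments. Vapnik (1998) has bounds for V-Č classes with logarithmic factors in the sample size. The small-ball method of Koltchinskii and Mendelson (2015) loses a constant factor in the mean. Oliveira (2016) obtains the sharp rate for squares of linear forms. Mendelson and Zinn (2006) prove a central limit theorem for every pregaussian class, but for a modified process depending on $P$.

Majorizing measure lower bounds are due to Talagrand (1988) for symmetric stable processes and to Bednorz and Martynek (2022) for symmetric infinitely divisible ones. Symmetrization does not transfer them to one side of a skewed process, because the symmetrized process is unbounded as soon as the other side is.

All classes below are countable and consist of finite measurable functions on $(S,\mathcal S)$. The letter $C$ denotes absolute constants, and $C_p$ constants depending only on $p$. Let $X_1,X_2,\dots$ be independent with law $P$, let $P_n$ be the empirical measure, and let $\nu_n=n^{1/2}(P_n-P)$. We write $\rho_p$ for the $\mathcal L_p$ distance, $B_\rho(f,\varepsilon)$ for closed balls, and $F_+=\sup_{f\in\mathcal F}f^+$. Let $W$ be the isonormal process on $\mathcal L_2(P)$ and $G_P(f)=W(f-Pf)$. The majorizing measure condition is:

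**(M)** There is a probability $\mu$ on $\mathcal F$ such that
$$\Delta(\eta)=\sup_{f\in\mathcal F}\int_0^\eta\Big(\log\frac1{\mu\{B_{\rho_2}(f,\varepsilon)\}}\Big)^{1/2}d\varepsilon$$
satisfies $\Delta(\infty)<\infty$ and $\Delta(0+)=0$.

For a pseudometric $\rho$ and $q\ge2$, put
$$\mathcal M_q(\mathcal F,\rho)=\sup_{\mathcal G}\inf_\mu\max_{f\in\mathcal G}\int_0^\infty\Big(\log\frac1{\mu\{B_\rho(f,\varepsilon)\}}\Big)^{1/q}d\varepsilon,$$
where $\mathcal G$ ranges over finite subclasses and $\mu$ over probabilities on $\mathcal G$. By Fernique (1974) and Talagrand (1987), (M) holds if and only if $W$ is tight in $\ell^\infty(\mathcal F)$, and
$$\mathcal M_2(\mathcal F,\rho_2)\le CE\sup_{f\in\mathcal F}W(f).\tag{1.1}$$

DEFINITION 1.1. A class $\mathcal F\subset\mathcal L_2(P)$ satisfies the *upper CLT* if, for each $\eta>0$, there is a map $\pi:\mathcal F\to\mathcal L_2(P)$ with finite range such that $\sup_f\rho_2(f,\pi f)\le\eta$ and
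$$\limsup_n Pr\Big\{\sup_f\nu_n(f-\pi f)>\eta\Big\}\le\eta .$$
It satisfies the *lower CLT* if $-\mathcal F$ satisfies the upper CLT.

This is the usual finite approximation criterion without the absolute value. The next result justifies the name.

PROPOSITION 1.2. (a) The upper CLT implies (M) and $t^2P\{F_+>t\}\to0$. It also implies that, for every nonempty $\mathcal G\subset\mathcal F$ and every bounded $b:\mathcal G\to\mathbf R$,
$$\sup_{f\in\mathcal G}(\nu_n(f)+b(f))\longrightarrow\sup_{f\in\mathcal G}(G_P(f)+b(f))\quad\text{in law}.$$
(b) The upper and lower CLT both hold if and only if $\mathcal F$ is Donsker and $\sup_f|Pf|<\infty$.

PROOF. Finite-dimensional convergence and the symmetry of $G_P$ give
$$Pr\Big\{\sup_f|G_P(f-\pi f)|>\eta\Big\}\le2\eta.\tag{1.2}$$
Also $|P(f-\pi f)|\le\eta$. Thus $W$ is a uniform limit in probability of finite-dimensional processes, and (M) follows.

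Call the two suprema $S_n$ and $S_\infty$. Finite subclasses give $\liminf Pr\{S_n>x\}\ge Pr\{S_\infty>x\}$. Replacing $\nu_n(f)$ by $\nu_n(\pi f)$ and using (1.2) gives $\limsup Pr\{S_n\ge x\}\le Pr\{S_\infty\ge x-2\eta\}+3\eta$. This proves convergence in law.

For the tail condition, take $\eta<1/8$ and put
$$h_f=f-\pi f-P(f-\pi f),\qquad V=\sup_fh_f,\qquad \alpha_n=P\{V>3\eta\sqrt n\}.$$
Where $V(x)>3\eta\sqrt n$, let $h^x$ be the first $h_f$ exceeding this level at $x$. Let $E_i$ be the event that $i$ is the first index with $V(X_i)>3\eta\sqrt n$ and that $\sum_{j\le n,\,j\ne i}h^{X_i}(X_j)\ge-2\eta\sqrt n$. These events are disjoint, and each implies $\sup_f\nu_n(f-\pi f)>\eta$. Chebyshev's inequality, given $X_i$, yields
$$Pr(E_i)\ge\alpha_n\big(3/4-(i-1)\alpha_n\big).$$
Summing over $i\le n$ with $(i-1)\alpha_n\le1/2$, we get $\limsup\min(n\alpha_n,1/2)\le4\eta$. Now $F_+\le V^++\eta+\max_f|\pi f|$, and the last term is in $\mathcal L_2$. Hence $\limsup nP\{F_+>\sqrt n\}\le4\eta$, which completes (a).

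In (b), a Donsker class with bounded means is $\rho_2$-totally bounded and asymptotically equicontinuous, so it satisfies both halves. Conversely, let $\pi,\pi'$ be the maps for the two halves, and write
$$-\nu_n(f-\pi f)=-\nu_n(f-\pi'f)+\nu_n(\pi f-\pi'f).$$
The last term involves finitely many functions, and (1.2) controls its limit. This gives the two-sided finite approximation criterion. ∎

We next introduce a majorizing measure functional that needs no second moments. Let $m$ be a $\sigma$-finite measure and $\Pi$ a Poisson random measure with intensity $m$. For $f$ with $m(|f|\wedge f^2)<\infty$, put $Z(f)=\int f\,d(\Pi-m)$. We use the same notation in the *empirical case* $\Pi=nP_n$, $m=nP$. In both cases,
$$Ee^{\Pi h}\le\exp m(e^h-1)\qquad(h\text{ bounded},\ m\text{ finite}).\tag{1.3}$$

DEFINITION 1.3. For $t>0$ and a probability $\mu$ on a class of such functions, let
$$\varphi_t(f,g)=m\Big(1\wedge\frac{(f-g)^2}{t^2}\Big),\qquad i_\mu(f,t)=-\log\int e^{-\varphi_t(f,g)}\mu(dg),$$
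$$I_\mu(f)=\int_0^\infty i_\mu(f,t)\,dt,\qquad\Gamma(\mathcal F)=\sup_{\mathcal G}\inf_\mu\max_{f\in\mathcal G}I_\mu(f),$$
with $\mathcal G$ and $\mu$ ranging as in $\mathcal M_q$.

Functionals of this kind appear in Talagrand (2021) and Bednorz and Martynek (2022). Note that $\varphi_t^{1/2}$ is a pseudometric and that $i_\mu(f,t)$ is nonincreasing in $t$. With $K$ denoting relative entropy, we shall often use
$$-\log\int e^{-u}d\mu=\min_\kappa\Big\{K(\kappa|\mu)+\int u\,d\kappa\Big\},\tag{1.4}$$
valid for $u$ bounded below. The minimizer is called the Gibbs law.

LEMMA 1.4. Let $\mu$ be a probability on a countable pseudometric space $(T,\rho)$, let $1<p\le2$ and $1/p+1/q=1$, and fix $f\in T$. Put
$$\ell(\varepsilon)=\log\frac1{\mu\{B_\rho(f,\varepsilon)\}},\qquad\psi(f,t)=-\log\int e^{-(\rho(f,g)/t)^p}\mu(dg).$$
Then:

(a) $\int_0^\infty\psi\,dt\le2q\int_0^\infty\ell^{1/q}d\varepsilon$. If $\ell(\eta)\le U$, then $\int_0^\delta\psi\,dt\le2\delta U+2q\int_0^\eta\ell^{1/q}d\varepsilon$.

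(b) $\int_0^\infty\ell^{1/q}d\varepsilon\le C_p\big(\int_0^\infty\psi\,dt+\operatorname{diam}T\big)$.

PROOF. Let $r(u)=\inf\{\varepsilon:\ell(\varepsilon)\le u\}$. By Fubini's theorem, for $0<\eta\le\infty$,
$$\int_0^\infty(r(u)\wedge\eta)u^{-1/p}du=q\int_0^\eta\ell^{1/q}d\varepsilon.$$
We have $\psi(f,t)\le u+(r(u)/t)^p\le2u$ when $t\ge r(u)u^{-1/p}$. Therefore
$$\int_0^\delta\psi\,dt\le2\int_0^\infty\min(\delta,r(u)u^{-1/p})\,du.$$
This gives (a), since $r(u)\le\eta$ for $u\ge U$.

If $t\le r(u)u^{-1/p}$, then $\psi(f,t)\ge u-\log2$, because $\mu\{g:\rho(f,g)<r(u)\}\le e^{-u}$. Hence $\int_0^\infty\psi\,dt\ge\frac12\int_2^\infty r(u)u^{-1/p}du$. Together with $r\le\operatorname{diam}T$, this gives (b). ∎

LEMMA 1.5. If $f,g\in\mathcal F$ and $\Gamma=\Gamma(\mathcal F)$, then $\int_0^\infty(1-e^{-\varphi_t(f,g)/2})\,dt\le2\Gamma$. If $0<\Gamma<\infty$, then
$$m\Big(|f-g|\wedge\frac{(f-g)^2}{4\Gamma}\Big)\le8\Gamma.$$

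PROOF. Let $u=e^{-\varphi_t(f,\cdot)}$ and $u'=e^{-\varphi_t(g,\cdot)}$. Then
$$1-e^{-\varphi_t(f,g)/2}\le1-uu'\le(1-u)+(1-u').$$
The $\mu$-integral of the right side is at most $i_\mu(f,t)+i_\mu(g,t)$, which proves the first claim. By monotonicity, the left side is at most $1/2$ for $t\ge4\Gamma$, and there it is at least $\varphi_t(f,g)/4$. Thus $\int_{4\Gamma}^\infty\varphi_t(f,g)\,dt\le8\Gamma$, and the second claim follows by Fubini's theorem. ∎

The next lemma is a form of the prescribed-law Bernoulli theorem of Liu and Zadik (2026). For completeness we derive it from Bednorz and Latała (2014), using the lifting argument of Liu (2025). Their theorem says that a set $T\subset\ell^2$ with $b=E\sup_{x\in T}\langle\varepsilon,x\rangle<\infty$, where $\varepsilon$ is a Rademacher sequence, lies in the sum of an $\ell^1$ ball of radius $Cb$ and a set of Gaussian width at most $Cb$.

LEMMA 1.6. Let $(x_f)_{f\in T}$ be a finite family in $\mathbf R^d$, let $c_f\in\mathbf R$, and let $\mu$ be a probability on $T$. Compute $I_\mu$ with the counting measure on the coordinates. Then
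$$\int I_\mu\,d\mu\le C\Big(E\max_f(\langle\varepsilon,x_f\rangle+c_f)-\int c\,d\mu\Big).$$

PROOF. Suppose first that $c=0$, and write $x_f=y_f+z_f$ as above, with $\|y_f\|_1\le Cb$. By (1.1) and Lemma 1.4(a), there is a probability $\mu'$ on $\{z_f\}$ whose function $\psi$, for $p=2$ and the Euclidean distance, satisfies $\int_0^\infty\psi(z_f,t)\,dt\le Cb$ for all $f$.

Fix $t$. Draw $f$ from $\mu$, and then draw $z$ from the Gibbs law $\kappa_f$ attaining $\psi(z_f,t)$. Let $g$ be a conditionally independent copy of $f$ given $z$. The mutual information of $f$ and $g$ is at most that of $f$ and $z$, which is at most $EK(\kappa_f|\mu')$. Moreover,
$$E\varphi_t(x_f,x_g)\le4E\varphi_t(x_f,z)\le8E\varphi_t(y_f,0)+8E|z_f-z|^2/t^2.$$
Applying (1.4) to the law of $g$ given $f$, we obtain
$$\int i_\mu(f,t)\,\mu(df)\le8\int\big(\psi(z_f,t)+\varphi_t(y_f,0)\big)\,\mu(df).$$
Since $\int_0^\infty\varphi_t(y,0)\,dt=2\|y\|_1$, the case $c=0$ follows.

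In general, let $A$ be the expression in parentheses in the statement, and fix $\eta>0$. Let $T_s$ consist of the $(f_1,\dots,f_s)\in T^s$ with $\sum_rc_{f_r}\ge s(\int c\,d\mu-\eta)$. The corresponding concatenated vectors have Bernoulli width at most $s(A+\eta)$, and $\mu^s(T_s)\to1$. If $\mu_s$ is $\mu^s$ conditioned on $T_s$, then
$$i_{\mu_s}((f_1,\dots,f_s),t)\ge\sum_ri_\mu(f_r,t)+\log\mu^s(T_s).$$
Hence $\liminf_s s^{-1}\int i_{\mu_s}(\cdot,t)\,d\mu_s\ge\int i_\mu(\cdot,t)\,d\mu$ for each $t$. The first case and Fatou's lemma give $\int I_\mu\,d\mu\le C(A+\eta)$. ∎

## 2 Vapnik-Červonenkis classes of functions

The graph of $f$ is $G(f)=\{(x,y):y\text{ lies between }0\text{ and }f(x)\}$. A class is *V-Č of index $v$* if $v$ is the least integer such that its graphs shatter no set of $v$ points. Let $N(\varepsilon,\rho,\mathcal F)$ be the least number of $\rho$-balls of radius $\varepsilon$ covering $\mathcal F$.

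DEFINITION 2.1. Let $H:(0,1]\to[0,\infty)$ be nonincreasing. A class $\mathcal F$ of nonnegative functions has *level entropy at most $H$* if
$$\log N\big(\varepsilon M,\rho_1^Q,\{f\wedge M:f\in\mathcal F\}\big)\le H(\varepsilon)$$
for all $M>0$, all $0<\varepsilon\le1$ and all finitely supported probabilities $Q$. We put
$$J=\Big(\int_0^1\varepsilon H(\varepsilon)\,d\varepsilon\Big)^{1/2}.$$

Haussler (1995) showed that a class of sets of index $v$ has $L_1$ entropy at most $Cv\log(e/\varepsilon)$ under every probability. Apply this to the graphs, with the product of $Q$ and the uniform law on $[0,M]$. It follows that a nonnegative V-Č class has $J\le C\sqrt v$.

The same bound holds for V-Č major classes, that is, when the sets $\{f>t\}$ form a class of index $v$. Indeed, rounding to multiples of $\varepsilon M/2$ gives $H(\varepsilon)=Cv\varepsilon^{-1}\log(e/\varepsilon)$.

In the rest of this section $m$ is finite, and $\Pi$ is either Poisson or empirical. A family $\mathcal U$ of pairs of sets $B\subset B'$ *shatters* $x_1,\dots,x_d$ if, for every $I\subset\{1,\dots,d\}$, some pair has $x_i\in B$ for $i\in I$ and $x_i\notin B'$ for $i\notin I$. The counting step in the next proof is the disambiguation argument of Alon, Hanneke, Holzman and Moran (2021).

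LEMMA 2.2. Let $\mathcal U$ be a nonempty countable family of pairs of measurable sets $B\subset B'\subset A$ which shatters no set of more than $d$ points. For $0<\theta\le1$,
$$E\exp\Big\{\frac13\sup_{\mathcal U}\big(\Pi(B)-2m(B')\big)\Big\}\le\exp\{13\theta m(A)+3d\log^2\theta\}.$$

PROOF. By Jensen's inequality we may replace $m(B')$ by $\Pi'(B')$, where $\Pi'$ is an independent copy of $\Pi$. List the $L$ points of $\Pi+\Pi'$ in $A$, with multiplicity. Each pair labels a point $1$ if it lies in $B$, labels it $0$ if it lies outside $B'$, and otherwise leaves it unlabelled.

Let $s(\mathcal V)$ count the sublists shattered by $\mathcal V\subset\mathcal U$. If $\mathcal V_0,\mathcal V_1$ are the subfamilies giving a fixed point the labels $0,1$, then $s(\mathcal V)\ge s(\mathcal V_0)+s(\mathcal V_1)$. Indeed, a sublist shattered by either subfamily omits that point, and one shattered by both can be enlarged by it.

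Given a pair, scan the list starting with $\mathcal V=\mathcal U$. At each point, guess the label whose subfamily has the larger $s$, breaking ties by a fixed rule. If the pair gives the opposite label, record the position, correct the guess, and replace $\mathcal V$ by the subfamily with the correct label. Each correction at least halves $s(\mathcal V)$, so there are at most $\log_2s(\mathcal U)$ corrections. The recorded positions determine the final labels. The sublist $D$ finally labelled $1$ lies between the traces of $B$ and $B'$.

We count these sublists by using $\sum_{i\le d}\binom Li\le e^{\vartheta L}\vartheta^{-d}$, valid for $0<\vartheta\le1$. First use it with $\vartheta=\theta^2$ to bound $s(\mathcal U)$, and then with $\vartheta=\theta$. The logarithm of the number of possible $D$ is at most
$$\theta L+\frac{\theta^2L+2d\log(1/\theta)}{\log2}\log\frac1\theta\le2\theta L+3d\log^2\theta.$$

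In the Poisson case, given $\Pi+\Pi'$, the points are assigned to $\Pi$ or $\Pi'$ by independent fair coins. In the empirical case, the coins exchange $X_i$ and $X_i'$. Since $e^{1/3}+e^{-2/3}\le2$, in both cases $\exp\{(\Pi(D)-2\Pi'(D))/3\}$ has conditional mean at most one. Summing over $D$ and using (1.3), which gives $Ee^{2\theta L}\le e^{13\theta m(A)}$, proves the lemma. ∎

The following inequality is the main step. Stopping a chain at its first large increment is familiar from Ossiander (1987) and Andersen, Giné, Ossiander and Zinn (1988). Random chains of the kind used here appear in Audibert and Bousquet (2007). The difference lies in the stratification: instead of the levels of an envelope, we use the first time the chain exceeds the current truncation level.

For $J<\infty$, put
$$d_l=16H(2^{-l}/192),\qquad\omega(z)=\sum_{l\ge0}4^{-l}d_l\min(1,2^lz)^{1/2}.$$
Then $\omega\le CJ^2$ and $\omega(0+)=0$.

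PROPOSITION 2.3. Let $\mathcal F$ be a nonnegative class with level entropy at most $H$, where $J<\infty$. Let $0<a\le\Lambda$, $t_k=a2^{-k}$ and $\bar f=f\wedge a$. For $k\ge0$ and $f\in\mathcal F$, let $\mu_k$ and $\kappa_{f,k}$ be probabilities on $\mathcal F$, and put
$$\beta=\sup_f\sum_{k\ge0}t_k\Big(K(\kappa_{f,k}|\mu_k)+\int\varphi_{t_k}(f,g)\,\kappa_{f,k}(dg)\Big).$$
Then
$$E\sup_f\Big(\int Z(\bar g)\,\kappa_{f,0}(dg)-Z(\bar f)\Big)^+\le C\Big(a+\beta+\frac{\sup_fm(\bar f^2)}\Lambda+\Lambda\,\omega(a/\Lambda)\Big).$$

PROOF. Truncation decreases $\varphi_t$ and preserves the entropy bound, so we omit the bars and assume $0\le f\le a$. Fix $f$ and a sequence $g_0,g_1,\dots$ in $\mathcal F$, and write $w_k=\varphi_{t_k}(f,g_k)$. We first obtain a bound for this fixed sequence and then average over sequences.

Let $\tau(x)$ be the first $k$ with $|g_{k+1}(x)-g_k(x)|>t_k$, or $\infty$ if there is none. Put
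$$D_k=(g_{k+1}-g_k)I_{\{\tau>k\}},\qquad E_k=\{\tau=k\},\qquad\Phi=g_0+\sum_kD_k.$$
Then $0\le\Phi\le a$, and $|\Phi-g_k|\le2t_k$ on $\{\tau\ge k\}$. Also,
$$m(D_k^2)/t_k^2+m(E_k)\le\varphi_{t_k}(g_k,g_{k+1})\le2w_k+2w_{k+1}.\tag{2.1}$$

For $1\le j\le k$, define
$$A_j=\{g_j>t_j,\ g_i\le t_i\text{ for all }i<j\},\qquad h_{jk}=g_k\wedge6t_j-f\wedge6t_j,$$
$$B_{jk}=A_j\cap\{h_{jk}>t_k\},\qquad B'_{jk}=A_j\cap\{h_{jk}>t_k/2\}.$$
We claim that
$$(f-\Phi)^+\le3\sum_kt_kI_{E_k}+6\sum_kt_kI_{\{|g_k-f|>t_k\}},\tag{2.2}$$
$$(\Phi-f)^+\le3\sum_kt_kI_{E_k}+6\sum_{1\le j\le k}t_kI_{B_{jk}}.\tag{2.3}$$

At a point where $y=|\Phi-f|>0$, let $k\ge1$ be the least integer with $y>3t_k$, so that $y\le6t_k$. If $k>\tau$, then $y\le3t_\tau$. Otherwise $|g_k-f|>t_k$, and $g_k-f$ has the sign of $\Phi-f$. This proves (2.2).

If $k\le\tau$ and that sign is positive, then $g_k>t_k$ **because $f\ge0$**. The point therefore lies in some $A_j$ with $1\le j\le k$. There
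$$f<g_k\le g_{j-1}+2t_{j-1}\le6t_j,$$
so the point lies in $B_{jk}$. This proves (2.3).

Keeping $A_j$ fixed, let $\mathcal U_{jk}$ consist of all pairs $(B_{jk},B'_{jk})$ obtained when the two functions in $h_{jk}$ range over $\mathcal F$. Suppose it shatters $d\geq 1$ points, and let $Q$ be uniform on them. By Hoeffding's inequality and a greedy selection, there are at least $e^{d/8}$ subsets of these points differing pairwise in at least $d/4$ places. The corresponding functions $h_{jk}$ are at mutual $\rho_1^Q$-distances greater than $t_k/8$. But all these functions are covered by $\exp\{2H(2^{j-k}/192)\}$ balls of radius $t_k/16$. Hence $d\le d_{k-j}$.

Put $z_{jk}=t_j^2/(t_k\Lambda)$ and $\theta_{jk}=\min(1,z_{jk}^2)$, and define
$$Y_k=-\frac{Z(D_k)}{t_k}-\frac{m(D_k^2)}{t_k^2},\qquad Y_k'=\Pi(E_k)-2m(E_k),$$
$$Y_{jk}=\frac13\sup_{\mathcal U_{jk}}\big(\Pi(B)-2m(B')\big)-13\theta_{jk}m(A_j)-3d_{k-j}\log^2\theta_{jk}.$$
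By (1.3) and Lemma 2.2, each of these variables satisfies $Ee^Y\le1$. None depends on $f$. The first two depend only on $g_0,\dots,g_{k+1}$, and the third only on $g_0,\dots,g_j$. By definition,
$$\Pi(B_{jk})\le3Y_{jk}+2m(B'_{jk})+39\theta_{jk}m(A_j)+9d_{k-j}\log^2\theta_{jk}.\tag{2.4}$$

We sum the three deterministic terms of (2.4) with weights $t_k$. Since the $A_j$ are disjoint,
$$\sum_jm(B'_{jk})\le m\{g_k-f>t_k/2\}\le4w_k.$$
Next, $t_k\theta_{jk}=\Lambda^{-1}t_j^2\min(z_{jk},z_{jk}^{-1})$, whose sum over $k$ is at most $4t_j^2/\Lambda$. We also have $m(A_j)\le m\{f>t_j/2\}+4w_j$ and $t_j\le\Lambda$. Therefore
$$\sum_{j\le k}t_k\theta_{jk}m(A_j)\le24\frac{m(f^2)}\Lambda+16\sum_jt_jw_j.$$
Finally, for $k=j+l$ we have $z_{jk}=2^lt_j/\Lambda$ and $t_k=4^{-l}\Lambda z_{jk}$. Since $z\log^2z\le Cz^{1/2}$ for $z\le1$, summing first over $j$ gives
$$\sum_{j\le k}t_kd_{k-j}\log^2\theta_{jk}\le C\Lambda\,\omega(a/\Lambda).$$

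Insert these estimates and (2.1)–(2.4) into the identity
$$Z(g_0)-Z(f)=-\sum_kZ(D_k)+\Pi(\Phi-f)+m(f-\Phi).$$
We obtain
$$Z(g_0)-Z(f)\le\sum_kt_k(Y_k+3Y'_k)+18\sum_{j\le k}t_kY_{jk}+C\Big(\sum_kt_kw_k+\frac{m(f^2)}\Lambda+\Lambda\,\omega(a/\Lambda)\Big).$$
Given $\Pi$, the series converge absolutely and uniformly in $(g_k)$.

Now integrate with respect to $\kappa_f=\bigotimes_k\kappa_{f,k}$. If $Y$ depends only on $g_0,\dots,g_r$, then (1.4) gives
$$\int Y\,d\kappa_f\le\sum_{i\le r}K(\kappa_{f,i}|\mu_i)+\xi_Y,\qquad\xi_Y=\int e^Y\,d(\mu_0\otimes\dots\otimes\mu_r).$$
The variable $\xi_Y$ is nonnegative, does not depend on $f$, and has mean at most one. These variables thus contribute at most $Ca$ in expectation. The total coefficient of $K(\kappa_{f,i}|\mu_i)$ is at most $Ct_i$, since $\sum_{k\ge i-1}t_k\le 4t_i$ and $\sum_{k\ge j\ge i}t_k\le 4t_i$. The proposition follows. ∎

## 3 Results

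We begin with the exact range in which the majorizing measure condition alone gives the lower half of the central limit theorem.

THEOREM 3.1. Let $H:(0,1]\to[0,\infty)$ be nonincreasing.

(a) Suppose $\int_0^1\varepsilon H(\varepsilon)\,d\varepsilon<\infty$. A countable nonnegative class $\mathcal F\subset\mathcal L_2(P)$ with level entropy at most $H$ satisfies the lower CLT if, and only if, it satisfies (M).

(b) Suppose $\int_0^1\varepsilon H(\varepsilon)\,d\varepsilon=\infty$. There exist $P$ and a countable nonnegative class $\mathcal F$ which satisfies (M), has an envelope in $\mathcal L_2(P)$, and has level entropy at most $H$ even for the supremum norm, such that $\inf_f\nu_n(f)$ is not bounded in probability.

PROOF. (a) Necessity follows from Proposition 1.2. Assume (M), put $\sigma^2=\sup_fPf^2$, and fix $L\ge1$ and $0<\eta\le1$. Let
$$U=1+\Delta(\eta)^2/\eta^2,\qquad\delta=\eta/\sqrt U.$$
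Then $\delta U\le\eta+\Delta(\eta)$, and every ball of radius $\eta$ has $\mu$-measure at least $e^{-U}$. Hence there is a map $\pi:\mathcal F\to\mathcal F$ with at most $e^U$ values such that $\rho_2(f,\pi f)\le2\eta$.

Apply Proposition 2.3 in the empirical case, with $a=\delta\sqrt n$ and $\Lambda=L\sqrt n$. Let $\mu_0$ be uniform on $\pi\mathcal F$, and let $\kappa_{f,0}$ be the point mass at $\pi f$. For $k\ge1$, let $\mu_k=\mu$, and let $\kappa_{f,k}$ be the Gibbs law attaining $\psi(f,\delta2^{-k})$ for $p=2$ and $\rho=\rho_2$. Since $\varphi_t\le n\rho_2^2/t^2$, Lemma 1.4(a) gives
$$\frac\beta{\sqrt n}\le5\delta U+2\sup_f\int_0^\delta\psi(f,t)\,dt\le C(\eta+\Delta(\eta)).$$

Removing the truncation adds at most $\Pi((\pi f-a)^+)+m((f-a)^+)$. The expected supremum of this is at most
$$(e^U+1)\frac{\sqrt n}\delta\sup_fP\big(f^2I_{\{f>\delta\sqrt n\}}\big).$$
This is $o(\sqrt n)$, because $\mathcal F$ is totally bounded in $\mathcal L_2$. Consequently,
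$$\limsup_nE\sup_f\big(\nu_n(\pi f-f)\big)^+\le C\big(\eta+\Delta(\eta)+\sigma^2/L+L\,\omega(\delta/L)\big).$$
Choosing first $L$ large and then $\eta$ small proves the lower CLT.

(b) For $b\ge2$, let $e_b=H(2^{1-b})-H(2^{2-b})$. Summation by parts shows that $\sum_b4^{-b}e_b=\infty$. Put $R_r=4^r$. We can therefore divide $\{2,3,\dots\}$ into consecutive finite intervals $I_1,I_2,\dots$ so that
$$V_r=\sum_{b\in I_r}4^{-b}k_b\ge r^4,\qquad\text{where }k_b=\Big\lfloor\frac{e_b}{\log(R_r+1)}\Big\rfloor\text{ for }b\in I_r.$$
Let $n_r=2^r\sum_{b\in I_r}k_b$ and $c_r=r\sqrt{n_r}/V_r$.

The space consists of disjoint blocks. For $b\in I_r$, block $b$ has $k_b$ cells, and each cell has $R_r$ points of mass $1/(R_rn_r)$. The total mass is one. Let $S_r$ be the union of the blocks with $b\in I_r$. On block $b$ put
$$g=c_r2^{-b},\qquad h=c_r4^{-b}.$$
Let $\mathcal F$ consist of the functions $g-hI_A$, where $A$ is finite and meets each cell in at most one point. These functions are nonnegative, and their envelope $g$ satisfies $Pg^2=\sum_rr^2/V_r<\infty$. The values of $h$, summed over the cells of $S_r$, add up to $r\sqrt{n_r}$.

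We check the entropy bound. If $M\le c_r2^{-b-1}$, every $f\wedge M$ equals $M$ on block $b$. Otherwise $h<2^{1-b}M$ there. To approximate $f\wedge M$ uniformly within $\varepsilon M$, it thus suffices to specify $A$ in the blocks with $2^{1-b}>\varepsilon$. The logarithm of the number of choices is at most
$$\sum_{b:\,2^{1-b}>\varepsilon}e_b\le H(\varepsilon).$$

For (M), observe that
$$\sum_{\text{cells}}E\max_{x\in\text{cell}}h(x)|W(I_{\{x\}})|\le\sum_rr\Big(\frac{2\log(2R_r)}{R_r}\Big)^{1/2}<\infty.$$
So $W$ is a uniformly convergent sum of finite-dimensional processes on $\mathcal F$, and is tight.

Finally, take $n=n_r$. Each cell of $S_r$ contains a sample point with probability greater than $3/5$. Let $T$ be $n^{-1/2}$ times the sum of $h$ over these occupied cells. Then $0\le T\le r$ and $ET\ge3r/5$, so $Pr\{T\ge r/5\}\ge1/2$. Form $A$ by choosing one sample point in each of these cells. Then $\nu_n(hI_A)\ge(1-1/R_r)T$. With probability at least $1/2$, therefore,
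$$\inf_f\nu_n(f)\le\nu_n(g)-3r/20.$$
Since $\nu_n(g)$ is bounded in probability, the proof is complete. ∎

The two halves of Alexander's theorem can now be separated.

THEOREM 3.2. A countable V-Č class $\mathcal F\subset\mathcal L_2(P)$ satisfies the upper CLT if, and only if, it satisfies (M) and $t^2P\{F_+>t\}\to0$ as $t\to\infty$.

No condition is imposed on $\sup_ff^-$, which may be infinite everywhere.

PROOF. Necessity is in Proposition 1.2. For sufficiency, the classes $\{f^+\}$ and $\{f^-\}$ are V-Č, and they satisfy (M) with the images of $\mu$. The first has envelope $F_+$, so it is Donsker by Alexander's theorem (Theorem 3.1 of Romo (1993)). The second satisfies the lower CLT by Theorem 3.1(a). If $\pi_1,\pi_2$ are the corresponding maps for $\eta/2$, take $\pi f=\pi_1(f^+)-\pi_2(f^-)$. ∎

In the Gaussian limit, necessity of (M) came from the symmetry of $G_P$. Poisson and skewed stable processes lack this symmetry, so they require a separate lower bound.

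THEOREM 3.3. Let $m$ be $\sigma$-finite, let $\Pi$ be Poisson, and let $\mathcal F$ be a countable class with $m(|f|\wedge f^2)<\infty$ for each $f$.

(a) Without further assumptions,
$$\Gamma(\mathcal F)\le C\min\Big(E\sup_fZ(f),\ E\sup_f(-Z(f))\Big).$$

(b) If $\mathcal F$ is nonnegative and has level entropy at most $H$, with $J<\infty$, then for every $a>0$,
$$E\sup_f(-Z(f))\le C\Big(\Gamma(\mathcal F)+(1+J^2)a+\sup_fm(f\wedge f^2/a)\Big).$$
This also holds in the empirical case.

(c) Under the hypotheses of (b), if $0\in\mathcal F$, then
$$C^{-1}\Gamma(\mathcal F)\le E\sup_f(-Z(f))\le C(1+J)\Gamma(\mathcal F).$$
For V-Č classes of index $v$ the last factor is at most $C\sqrt v$, and this order cannot be improved.

PROOF. In (a) and (b) we may assume that $\mathcal F$ is finite.

(a) Since $\Gamma(-\mathcal F)=\Gamma(\mathcal F)$, it suffices to consider $Z$. We first show that every probability $\mu$ on $\mathcal F$ satisfies
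$$\int I_\mu\,d\mu\le CE\max_fZ(f).\tag{3.1}$$
Restricting $m$ to a subset decreases the right side, by Jensen's inequality. By monotone convergence on the left, we may assume that $m$ is finite.

Let $\tilde\Pi$ be Poisson with intensity $2m$ and points $x_i$. Obtain $\Pi$ by keeping those $x_i$ whose independent Rademacher sign $\varepsilon_i$ equals $1$. Then
$$2Z(f)=\sum_i\varepsilon_if(x_i)+c_f,\qquad c_f=\tilde\Pi f-2mf.$$
Apply Lemma 1.6 conditionally on $\tilde\Pi$. Because $\mu$ is fixed, $E\int c\,d\mu=0$. Hence
$$E\int\tilde I_\mu\,d\mu\le CE\max_fZ(f),$$
where the tilde means that $\tilde\Pi$ replaces $m$ in Definition 1.3. For $0\le u\le1$ we have $2(1-e^{-u})\ge u$, so the Poisson Laplace formula gives $Ee^{-\tilde\varphi_t(f,g)}\le e^{-\varphi_t(f,g)}$. Jensen's inequality now gives $E\tilde i_\mu\ge i_\mu$, and (3.1) follows.

We finish with Fernique's convexity argument. Let $\gamma=\inf_\mu\max_fI_\mu(f)$. Each $I_\mu(f)$ is convex in $\mu$, and it is finite when $\mu$ has full support. The vectors in $\mathbf R^{\mathcal F}$ that dominate some such $I_\mu$ form a convex set disjoint from $(-\infty,\gamma)^{\mathcal F}$. By separation, there is a probability $\mu'$ with $\int I_\mu\,d\mu'\ge\gamma$ for every $\mu$ of full support. Take $\mu$ to be the average of $\mu'$ and the uniform law. Then $\gamma\le2\int I_\mu\,d\mu$. Applying this and (3.1) to each finite subclass proves (a).

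(b) Restricting $m$ decreases $I_\mu$, and $Z(fI_{S'})\to Z(f)$ in $L_1$ as $S'\uparrow S$. So we may again assume that $m$ is finite. Fix $\mu$, and use Proposition 2.3 with $\Lambda=a$, $\mu_k=\mu$, and the Gibbs laws $\kappa_{f,k}$ attaining $i_\mu(f,t_k)$. Then $\beta\le2\max_fI_\mu(f)$.

It remains to treat the truncation and the start of the chain. We have
$$-Z(f)\le-Z(\bar f)+m((f-a)^+),\qquad \frac{m(\bar f^2)}a+m((f-a)^+)=m(f\wedge f^2/a).$$
By (1.3) and (1.4), there is a variable $\xi\ge0$ with $E\xi\le1$ such that, for all $f$,
$$-\int Z(\bar g)\,\kappa_{f,0}(dg)\le a\Big(\xi+K(\kappa_{f,0}|\mu)+\int\varphi_a(g,0)\,\kappa_{f,0}(dg)\Big).$$
Since $\varphi_a(g,0)\le2\varphi_a(f,g)+2m(\bar f^2)/a^2$, the right side is at most $a\xi+2\beta+2m(\bar f^2)/a$. Adding these estimates and optimizing over $\mu$ proves (b).

(c) By Lemma 1.5, the case $\Gamma=\Gamma(\mathcal F)=0$ is trivial, so assume $0<\Gamma<\infty$. Take $a=4\Gamma/(1+J)$ in (b). Lemma 1.5 with $g=0$ gives $m(f\wedge f^2/a)\le8(1+J)\Gamma$, and the inequalities follow.

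For optimality, take $v$ cells, each consisting of $v+1$ points of mass $1/(v+1)$. Let $\mathcal F$ consist of $0$ and all $1-I_A$, where $A$ meets each cell in at most one point. Its index is at most $v+2$. Choosing a point of $\Pi$ in each occupied cell gives
$$E\max_f(-Z(f))\ge v(1-e^{-1})/2.$$
On any subclass, let $\mu$ be uniform on one nonzero member and on $0$, if present. Then
$$i_\mu(f,t)\le\min\big(v/t^2,\ \log2+2\min(1,t^{-2})\big).$$
Splitting the integral at $t=\sqrt v$ gives $\Gamma(\mathcal F)\le C\sqrt v$. ∎

We turn to the stable case. Let $1<p<2$ and $1/p+1/q=1$, and let $\lambda$ be $\sigma$-finite on $S$. On $S\times(0,\infty)$ take $m(dx,du)=\lambda(dx)u^{-1-p}du$. For $f\in\mathcal L_p(\lambda)$, let $Y(f)$ be the compensated Poisson integral of $uf(x)$. This is the integral of $f$ against a centered, totally skewed $p$-stable random measure.

THEOREM 3.4. Every countable $\mathcal F\subset\mathcal L_p(\lambda)$ satisfies
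$$\mathcal M_q(\mathcal F,\rho_p)\le C_pE\sup_f(-Y(f)).$$
If $\mathcal F$ is also nonnegative and V-Č of index $v$, then
$$E\sup_f(-Y(f))\le C_p\Big(\mathcal M_q(\mathcal F,\rho_p)+v^{1/q}\sup_f\|f\|_p\Big),$$
and $\inf_fY(f)>-\infty$ almost surely if, and only if, $\mathcal M_q(\mathcal F,\rho_p)<\infty$.

PROOF. A change of variables gives, with positive constants $c_p,c_p'$,
$$\varphi_t(uf,ug)=c_p\big(\rho_p(f,g)/t\big)^p,\qquad m\big(uf\wedge(uf)^2/a\big)=c_p'a^{1-p}\|f\|_p^p\quad(f\ge0).$$
Lemma 1.5 bounds the $\rho_p$-diameter by $C_p\Gamma$. Lemma 1.4 then shows that $\Gamma$ and $\mathcal M_q$ are equivalent up to constants depending on $p$. Thus the first inequality follows from Theorem 3.3(a).

The point $(x,u,y)$ belongs to $G(uf)$ exactly when $(x,y/u)\in G(f)$, so the class $\{uf(x)\}$ has index $v$. The second inequality follows from Theorem 3.3(b) with $a=v^{-1/p}\sup_f\|f\|_p$. It proves sufficiency in the last assertion, since $\mathcal M_q<\infty$ implies finite diameter.

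For necessity, we show that almost sure boundedness from below implies $E\sup_f(-Y(f))<\infty$. Add $0$ to the class, and embed $Y$ as $Y_1$ in a Lévy process $(Y_s)$. By scaling, there is $\alpha>0$ such that $Pr\{Y_s(f)\le0\}\ge\alpha$ for all $s\geq 0$ and $f\ge0$. Choose $x>0$ with $Pr\{\sup_f(-Y(f))\ge x\}\le\alpha/2$.

For a finite subclass containing $0$, the process $U_s=\max_f(-Y_s(f))$ starts at zero and has no upward jumps. Let $T_x$ be its hitting time of $x$. Following a maximizing function after time $T_x$, the strong Markov property gives
$$\alpha Pr\{T_x\le1\}\le Pr\{U_1\ge x\}\le\alpha/2.$$
Subadditivity of the maximum and the strong Markov property then give $Pr\{T_{kx}\le1\}\le2^{-k}$. Hence $EU_1\le2x$ for all these subclasses, and the first inequality of the theorem applies. ∎

REMARKS. (a) Let $\sigma^2=\sup_fPf^2$. In the empirical case, take $a=\sqrt n\,\sigma/(1+J)$ in Theorem 3.3(b), and use Lemma 1.4(a) and (1.1). For countable nonnegative V-Č or V-Č major classes of index $v$, this gives, for every $n$,
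$$E\sup_f\sqrt n\,(P-P_n)f\le C\Big(E\sup_fW(f)+\sqrt v\,\sigma\Big).$$
There is no envelope and no logarithm in this bound.

(b) Let $P$ be uniform on the irrationals of $[0,1]$, and let $f_\theta(x)=|x-\theta|^{-\alpha}$ for rational $\theta\in[0,1]$, where $0<\alpha<1/2$. This class is V-Č, since the parameters whose graphs contain a given point form an interval. It satisfies (M), since $\rho_2(f_\theta,f_{\theta'})\le C_\alpha|\theta-\theta'|^{1/2-\alpha}$. Thus $\inf_\theta\nu_n(f_\theta)$ converges in law, although $\sup_\theta\nu_n(f_\theta)=\infty$ for every $n$.

(c) Romo's proof rests on a polynomial entropy bound relative to the envelope. That bound cannot replace the V-Č property in Theorem 3.2. In the example of Theorem 3.1(b), take the union over $r$ of the finite classes $\{fI_{S_r}:f\in\mathcal F\}$. The same estimates, with $P(g^2I_{S_r})\le r^{-2}$, show that it satisfies (M) and fails the lower CLT. The sum $F$ of its members is finite everywhere.

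Now multiply the space by $[0,1)$ and cut the fibre over each point into finitely many equal intervals $I$. Adjoin $0$ and the functions $FI_I$. If the subdivisions are fine enough, (M) still holds. The new class has envelope $F$, and its members sum to $2F$. Hence at most $2/\varepsilon$ members satisfy $Qf>\varepsilon QF$, and
$$N(\varepsilon QF,\rho_1^Q,\cdot)\le1+2/\varepsilon$$
whenever $0<QF<\infty$. Nevertheless the lower CLT fails.
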